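# The Optimal Almost-Everywhere Rate for a Variance Jump when the Regression Function Is Only Square Integrable

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study a piecewise Lipschitz variance function with one jump in random design regression, when the regression function is only square integrable. The design density is bounded away from zero and infinity, and the errors have a bounded conditional moment of some order above two. No estimator of the change point is then consistent throughout the model. Nevertheless, for each fixed regression function and design density, and all change points outside a Lebesgue null set, we estimate the location at rate $n^{-1}$ and the jump size at rate $(\log n)^{-3/2}(\log\log\log n)^{1/2}$. Both rates are optimal in this almost-everywhere sense, even for uniform design and normal errors. The one-sided limits of the variance admit no such rate, although their difference does.

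KEY WORDS. *Change point; Individual lower bound; Iterated logarithm; Jump size; Variance function.*

## 1. Introduction

Any estimator of a variance function must separate the noise from the regression function, and this is usually done by assuming that the latter is smooth. We ask how much can be learned about a variance jump without that assumption. The model is

$$Y_i=m(X_i)+v^{1/2}(X_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $(X_i,\varepsilon_i)$ are independent copies of $(X,\varepsilon)$, and $v$ is Lipschitz apart from a jump of size $\Delta$ at $\tau$. Kang and Huh (2002) treated this model with Lipschitz $m$. They obtained the rate $n^{-1}$ for $\tau$, rates approaching $n^{-1/3}$ for $\Delta$, and $L_p$ rates for $v$.

The effect of a Hölder regression function on variance estimation was determined by Wang, Brown, Cai and Levine (2008) for fixed design and by Shen, Gao, Witten and Han (2020) for random design. Aronow and Lopatto (2026) treat constant variance under rough multivariate designs. The exponents of these rates vanish with the smoothness of $m$. Without smoothness, Devroye, Schäfer, Györfi and Walk (2003) showed that estimators of the residual variance can converge arbitrarily slowly.

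One might therefore expect no rate for $\Delta$ when $m$ is arbitrary. We show that, for every $m\in L_2$ and almost every $\tau$, it can be estimated at the rate

$$\rho_n=\frac{(\log\log\log n)^{1/2}}{(\log n)^{3/2}}.$$

Our main result is that this rate cannot be improved, even in the triple logarithm. The location retains the rate $n^{-1}$ almost everywhere. To our knowledge, the optimal rate for the jump size without smoothness of $m$ has not been determined before.

The exponent $3/2$ arises because a rough mean can only increase the apparent variance. The minimum of this excess over an interval grows as the interval shrinks. Across $K\asymp\log n$ scales, most of its increments are therefore $O(1/K)$. At a typical $\tau$ they enter our estimator with random signs, which gains a further factor $K^{-1/2}$.

Several ideas are borrowed. Recovering a jump by averaging over scales goes back to Lukács (1920). Drucker (2013) and Qiao and Valiant (2019) compare adjacent windows of an arbitrary bounded sequence at a random position and scale, with error $(\log n)^{-1/2}$; the latter prove a lower bound with a prior on a tree. Imitating noise by a random mean is the device of Wang et al. (2008) and Shen et al. (2020), and the latter also use differences of close pairs. Our iterated logarithm argument is of the kind introduced by Farrell (1964). The new ingredients are an estimating equation built from local minima and a nonnegative random field that conceals a small jump at every resolution.

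## 2. Estimators and theoretical properties

We work under the following conditions.

**(A.1)** For some $\tau\in(0,1)$, the function $v\ge0$ is Lipschitz on $[0,\tau)$ and on $(\tau,1]$. Its one-sided limits at $\tau$ satisfy $\Delta=v_+-v_-\neq0$. We write $v\in\mathcal V(\tau)$.

**(A.2)** $X$ has a density $f$ on $[0,1]$ that is bounded away from zero and infinity.

**(A.3)** $m\in L_2[0,1]$.

**(A.4)** $E(\varepsilon|X)=0$, $E(\varepsilon^2|X)=1$, and $E(|\varepsilon|^{2+\zeta}|X)$ is bounded for some $\zeta\in(0,1]$.

The estimators use none of the constants in these conditions. They are designed for the asymptotic theory, with no attempt to make them efficient in small samples.

A *cell of level $j$* is an interval $[i3^{-j},(i+1)3^{-j})\subset[0,1)$, and $I_j(t)$ is the one containing $t$. Let $J=\lfloor\log_3n\rfloor$, and call the cells of level $J$ *bins*. A cell $I$ of level $j\le J$ contains $M=3^{J-j}$ bins. In each such bin $B$ with at least two design points, take the two responses $Y,Y'$ of smallest index and put

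$$R_B=\min\{(Y-Y')^2/2,\ M^{1/4}\}.$$

Let $\widehat v_n(I)$ be the average of these $R_B$, or zero if there are none.

Let $\widehat D_j(t)$ be the absolute difference between the values of $\widehat v_n$ on the two level-$j$ cells adjacent to $I_j(t)$. Set it to zero if $I_j(t)$ is the first or last cell. We look for a point where this difference persists across scales. Define

$$q(t)=\min\{q\in\mathbb N:\ \widehat D_j(t)\ge 1/q\ \text{ for all } q\le j\le J-q\},$$

and let $\widehat\tau$ be the smallest minimizer of $q(t)$ on $[0,1)$.

**Theorem 1.** *Assume (A.1)–(A.4) and*

$$\lim_{h\downarrow0}\frac1h\int_{\tau-h}^{\tau+h}\{m(x)-m(\tau)\}^2dx=0. \tag{2}$$

*Then $\widehat\tau-\tau=O_P(n^{-1})$.*

By Lebesgue's differentiation theorem, (2) holds at almost every $\tau$.

For the jump size, let $K$ be the largest power of 2 such that $n_K=3^{12K}\le n$. Call the cells of level $3K$ *leaves*. For a leaf $L$, let $\widehat s(L)=\widehat v_{n_K}(L)$, computed from the first $n_K$ observations.

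Fix a point $t$ and write $I_k=I_k(t)$. For a function $z$ on the leaves and a cell $I$ of level at most $2K$, put

$$z(I)=\min\{z(L):L\subset I,\ t\notin L\}.$$

Order the three children of $I_{k-1}$ cyclically: left, middle, right, left. Let $I_k'$ be the successor of $I_k$ and $I_k''$ its predecessor. With $\theta(x)=\min(x,1/K)$, define

$$S(z,t)=\sum_{k=K+1}^{2K}\Big[\theta\{z(I_k')-z(I_{k-1})\}-\theta\{z(I_k'')-z(I_{k-1})\}\Big]. \tag{3}$$

Let $\chi_t(L)$ be the indicator that $L$ lies to the right of $t$. The estimator $\widehat\Delta$ is the smallest root $a\in[-K,K]$ of

$$S(\widehat s-a\chi_{\widehat\tau},\ \widehat\tau)=0. \tag{4}$$

We set $\widehat\Delta=0$ if there is no root or if $n<3^{12}$.

**Theorem 2.** *For every $f$ and $m$ satisfying (A.2) and (A.3), there is a Lebesgue null set such that, for all $\tau$ outside it, all $v\in\mathcal V(\tau)$ and all errors satisfying (A.4),*

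$$P\{|\widehat\Delta-\Delta|\le C_0\rho_n\}\longrightarrow1.$$

*Here $C_0$ is an absolute constant.*

The lower bounds hold in the *normal model*, where $X$ is uniform and $\varepsilon$ is standard normal and independent of $X$. Write $P_{m,v}$ for the law of the observations in this model, and let $v_{\tau,\Delta}(x)=1+\Delta1(x>\tau)$.

**Theorem 3.** *Let $0<a_n=o(\rho_n)$, and let $T_n$ be any sequence of estimators, which may use the value of $\tau$. There is an $m\in L_2$ such that, for almost every $(\tau,\Delta)\in(0,1)\times(1,2)$,*

$$\limsup_{n\to\infty}P_{m,v_{\tau,\Delta}}\{|T_n-\Delta|>a_n\}\ge1/3.$$

A single regression function thus defeats the estimator at almost all locations. Applying the theorem to $(a_n\rho_n)^{1/2}$ excludes $T_n-\Delta=O_P(a_n)$ and gives the following.

**Corollary 1.** *Under (A.1)–(A.4), the jump size can be estimated with error $O_P(\rho_n)$ for every $(m,f)$, almost every $\tau$ and every $v\in\mathcal V(\tau)$. No sequence $a_n=o(\rho_n)$ has this property, even if $\tau$ is known.*

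The last theorem explains why exceptional locations are needed, and why the result concerns the jump rather than the variance itself.

**Theorem 4.** *The following hold in the normal model.*

*(i) No estimator of $\tau$ is consistent for all $m\in L_2$, all $\tau$ and all $v\in\mathcal V(\tau)$.*

*(ii) Let $v(x)=c+1(x>\tau)$, let $0<a_n\to0$, and let $T_n$ be any estimators, which may use $\tau$. There is an $m\in L_2$ such that $\limsup_nP_{m,v}\{|T_n-c|>a_n\}\ge1/3$ for almost every $(\tau,c)\in(0,1)\times(1,2)$.*

Part (ii) is in the spirit of Devroye et al. (2003). Taking $T_n=\int\widehat v-(1-\tau)$ shows that the $L_p$ rates of Kang and Huh have no counterpart under (A.3).

**Remark.** *The rate in Theorem 1 is also optimal. Take $m=0$, $v=v_{\tau,1}$ and $h=1/(2n)$. The sample laws at $\tau$ and $\tau+h$ are within $1/2$ in total variation. Hence $p_n(\tau)=P(|T_n-\tau|<h/2)$ satisfies $p_n(\tau)+p_n(\tau+h)\le3/2$. Integration shows that $T_n-\tau=o_P(n^{-1})$ cannot hold for almost every $\tau$.*

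## 3. Proofs

In the upper bounds, $c$ and $C$ are positive constants that may depend on $f$, $v$ and the constants in (A.4).

### 3.1. Local estimates and the change point

Let $\bar m_n$ equal, on each bin, the average of $m$ over that bin.

**Lemma 1.** *For each cell $I$ of level $j\le J$ there is a number $w_n(I)$, depending only on $n,I,m,f$, such that*

$$0\le w_n(I)\le\frac C{|I|}\int_I(m-\bar m_n)^2\le\frac C{|I|}\inf_{y\in\mathbb R}\int_I(m-y)^2. \tag{5}$$

*If $\tau\notin I$, $x\in I$, $M=3^{J-j}$ and $0<\eta\le1$, then with probability at least $1-C\eta^{-2}M^{-1/2}$,*

$$|\widehat v_n(I)-v(x)-w_n(I)|\le\eta+C3^{-j}+CM^{-\zeta/8}\{1+w_n(I)\}. \tag{6}$$

*Proof.* Put $\kappa=M^{1/4}$ and $\phi(y)=\min(y^2,\kappa)$. Let $Z_B$ indicate that $B$ contains at least two design points. By (A.2), $p_B=EZ_B\ge c$. The $Z_B$ have nonpositive covariances, since multinomial counts are negatively associated (Joag-Dev and Proschan, 1983).

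Let $E_B$ denote expectation for two independent observations conditioned to lie in $B$, and write

$$G=\frac{m(X)-m(X')}{\sqrt2},\qquad W=\frac{v^{1/2}(X)\varepsilon-v^{1/2}(X')\varepsilon'}{\sqrt2}.$$

Given the bin labels of all observations, the $R_B$ are independent with means $d_B=E_B\phi(G+W)$. With sums over $B\subset I$, define

$$d=\frac{\sum p_Bd_B}{\sum p_B},\qquad w_n(I)=\frac{\sum p_BE_B\phi(G)}{\sum p_B}.$$

Since $E_B\phi(G)\le\operatorname{Var}\{m(X)|X\in B\}$, (5) follows from (A.2).

Each of $\sum Z_B(R_B-d_B)$, $\sum Z_Bd_B$ and $d\sum Z_B$ has variance at most $M\kappa^2$. Thus $\sum Z_B(R_B-d)$ has mean zero and variance at most $9M\kappa^2$. Also $\sum Z_B\ge cM/2$ except with probability $C/M$. Chebyshev's inequality gives

$$P\{|\widehat v_n(I)-d|>\eta\}\le C\eta^{-2}M^{-1/2}.$$

Now condition on $X,X'$. Then $G$ is fixed, while $W$ has mean zero, variance $\sigma^2=v(x)+O(3^{-j})$ and a bounded moment of order $2+\zeta$. We claim that

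$$|E\phi(G+W)-\phi(G)-\sigma^2|\le C\kappa^{-\zeta/2}\{1+\phi(G)\}.$$

If $|G|\le\sqrt\kappa/2$, the left side equals

$$E\{(G+W)^2-\kappa\}_+\le4E\{W^21(|W|>\sqrt\kappa/2)\}\le C\kappa^{-\zeta/2}.$$

Otherwise $\phi(G)\ge\kappa/4$. As $\phi$ is $2\sqrt\kappa$-Lipschitz, the left side is then at most $C\sqrt\kappa\le4C\kappa^{-1/2}\phi(G)$. Averaging the claim proves (6). ∎

**Proof of Theorem 1.** Let $\mathcal E(q,\eta)$ be the event that:

(a) $\widehat D_j(\tau)\ge|\Delta|/2$ for $q\le j\le J-q$;

(b) $\widehat D_j(t)\le\eta$ for $q\le j\le J-q$ and $2\cdot3^{-j}\le|t-\tau|<6\cdot3^{-j}$;

(c) $\widehat D_q(t)\le\eta$ for $|t-\tau|\ge2\cdot3^{-q}$.

For each $\eta>0$,

$$\lim_{q\to\infty}\liminf_{n\to\infty}P\{\mathcal E(q,\eta)\}=1. \tag{7}$$

Indeed, the cells compared in (a) lie on opposite sides of $\tau$, and those compared in (b) or (c) lie on the same side. Conditions (a) and (b) involve a bounded number of cells per level, all within $8\cdot3^{-j}$ of $\tau$. By (2) and (5), their $w_n(I)$ tend to zero as $j\to\infty$, uniformly in $n$. For any fixed tolerance, the failure probabilities in Lemma 1 sum to $O(\sum_{i\ge q}3^{-i/2})$. Condition (c) involves finitely many cells for fixed $q$. For these, $M\to\infty$ and $w_n(I)\to0$, because $\bar m_n\to m$ in $L_2$. This proves (7).

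Given $\beta>0$, choose $q_1\ge2/|\Delta|$ and then $q_2\ge q_1$ so that $\mathcal E(q_1,1)\cap\mathcal E(q_2,1/(2q_1))$ has probability at least $1-\beta$ for large $n$. On this event, $q(\widehat\tau)\le q(\tau)\le q_1$. Hence $\widehat D_j(\widehat\tau)\ge1/q_1$ for $q_2\le j\le J-q_2$.

By (c), $|\widehat\tau-\tau|<2\cdot3^{-q_2}$. By (b) and induction, $|\widehat\tau-\tau|<2\cdot3^{-j}$ up to $j=J-q_2$. Therefore $n|\widehat\tau-\tau|\le6\cdot3^{q_2}$. ∎

### 3.2. The jump size

**Lemma 2.** *For $K=2,4,8,\dots$, let $u_K\ge0$ be a function on the cells of level $3K$, with $u_K(I_{3K}(\tau))\to0$ for almost every $\tau$. Put $r_K=20K^{-3/2}(\log\log K)^{1/2}$. For almost every $\tau$ and all sufficiently large $K$,*

$$\operatorname{sign}(e)\,S(u_K+e\chi_\tau,\tau)\ge K^{-1/2}\qquad\text{whenever }|e|\ge r_K.$$

*Proof.* Let $\tau$ be uniform, so that $I_k$ is a uniformly chosen child of $I_{k-1}$. Let $\underline u(I)$ be the minimum of $u_K$ over *all* leaves in $I$. Call $k\in(K,2K]$ *central* if $I_k$ is the middle child. Call it *rough* if some child $I$ of $I_{k-1}$ has

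$$\underline u(I)-\underline u(I_{k-1})>1/(20K).$$

Let $N_c$ and $N_r$ count these indices, and put $\lambda=2K^{-1/2}(\log\log K)^{1/2}$. We first show that almost surely, for large $K$,

$$|S(u_K,\tau)|\le\lambda,\qquad N_c\ge K/4,\qquad N_r\le K/50. \tag{8}$$

Select one minimizing leaf in each cell of level $2K$. The probability that $\tau$ lies in a selected leaf is $3^{-K}$. By the Borel–Cantelli lemma, omitting the leaf of $\tau$ eventually changes none of the minima in (3), so we may compute $S(u_K,\tau)$ with $\underline u$.

Given $I_{k-1}$, the three possible values of the $k$th summand then add to zero. The summands are therefore martingale differences bounded by $1/K$. By Azuma's inequality, their sum exceeds $\lambda$ in absolute value with probability at most $2(\log K)^{-2}$. This is summable over powers of 2. Hoeffding's inequality gives the bound on $N_c$.

Let $N_u$ count the indices with $\underline u(I_k)-\underline u(I_{k-1})>1/(20K)$. Since $\underline u(I_k)$ is nonnegative and nondecreasing in $k$,

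$$N_u\le20K\,\underline u(I_{2K})=o(K).$$

Roughness of $k$ is determined by $I_{k-1}$, and a rough index is counted in $N_u$ with conditional probability at least $1/3$. Azuma's inequality gives $N_r/3\le N_u+K/300$, except with probability $e^{-cK}$. This proves (8).

Let $\Psi_k(e)$ be the $k$th summand of $S(u_K+e\chi_\tau,\tau)$. Adding $e\chi_\tau$ moves every minimum by an amount between $0$ and $e$. Each argument of $\theta$ thus moves by at most $|e|$, and $|\Psi_k(e)-\Psi_k(0)|\le2|e|$.

Suppose that $|e|\le1/(2K)$ and $k$ is not rough. Both arguments of $\theta$ stay below $1/K$. The cells $I_k'$ and $I_k''$ lie on the same side of $\tau$ unless $k$ is central, in which case $I_k'$ is on the right. Hence

$$\Psi_k(e)=\Psi_k(0)+e\,1(k\text{ is central}). \tag{9}$$

For $r_K\le|e|\le1/(2K)$, it follows that

$$\operatorname{sign}(e)\sum\Psi_k(e)\ge|e|(N_c-3N_r)-\lambda\ge0.19Kr_K-\lambda=0.9\lambda.$$

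Now let $|e|>1/(2K)$. Every index has $|\Psi_k(e)|\le1/K$. An index that is neither rough nor central has

$$|\Psi_k(e)|\le|\underline u(I_k')-\underline u(I_k'')|\le1/(20K).$$

For a central index, $\Psi_k$ is nondecreasing, because the minimum over $I_{k-1}$ is a nondecreasing 1-Lipschitz function of $e$. If this index is not rough, (9) at $\pm1/(2K)$ gives $\operatorname{sign}(e)\Psi_k(e)\ge1/(2K)-1/(20K)$. Thus

$$\operatorname{sign}(e)\sum\Psi_k(e)\ge\frac{N_c-N_r}{2K}-\frac1{20}-\frac{N_r}K\ge0.045.$$

Both lower bounds exceed $K^{-1/2}$ for large $K$. ∎

**Proof of Theorem 2.** Set $u_K=w_{n_K}$. At a point satisfying (2), the bound (5) shows that $u_K$ tends to zero on the leaf of $\tau$ and on its two siblings. Lemma 2 therefore applies.

Fix $\tau$ satisfying (2) and the conclusion of Lemma 2. We also require its distance from the endpoints of its leaf to exceed $3^{-4K}$ for large $K$, which holds almost everywhere by the Borel–Cantelli lemma. The excluded null set depends only on $m$ and $f$. By Theorem 1, $\widehat\tau$ and $\tau$ lie in the same leaf with probability tending to one. We may then replace $\widehat\tau$ by $\tau$ in (4).

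Apply Lemma 1 with $M=3^{9K}$ and $\eta=3^{-K}$ to the leaves $L\subset I_K(\tau)$ that do not contain $\tau$. There are fewer than $3^{2K}$ of them. With probability at least $1-C3^{-K/2}$, they all satisfy

$$|\widehat s(L)-v_--\Delta\chi_\tau(L)-u_K(L)|\le\delta_K\{1+u_K(L)\},\qquad\delta_K=C3^{-\zeta K}.$$

For $|a|\le K$, put

$$z=\widehat s-v_--a\chi_\tau,\qquad z^0=u_K+(\Delta-a)\chi_\tau.$$

For large $K$ we have $|z-z^0|\le\delta_K(1+2K+z^0)$ on these leaves. Both functions are at most $2K+1$ on the siblings of the leaf of $\tau$. Truncating them above at $3K$ therefore changes neither value of $S$. The truncated functions differ by at most $6K\delta_K$, so

$$|S(z,\tau)-S(z^0,\tau)|\le24K^2\delta_K=o(K^{-1/2}),$$

uniformly in $a$.

Adding a constant to $z$ does not affect $S$. By Lemma 2, the left side of (4) is thus positive on $[-K,\Delta-r_K]$ and negative on $[\Delta+r_K,K]$. It is continuous in $a$, so a root exists and $|\widehat\Delta-\Delta|\le r_K$. Finally, $(\log_3n)/24<K\le(\log_3n)/12$. ∎

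### 3.3. The lower bounds

We now work in the normal model, and $\|\cdot\|$ is the $L_2$ norm. The first lemma converts added variance into a regression function.

**Lemma 3.** *Let $\mu\in L_2$, let $w\ge0$ be a random function with $E\int w<\infty$, and fix $N$ and $\beta>0$. There is a random $m$ with $E\|m-\mu\|^2=E\int w$ such that*

$$|EP_{m,v}(A)-EP_{\mu,v+w}(A)|\le\beta$$

*for every $v$ and every event $A$ determined by the first $N$ observations.*

*Proof.* Divide $[0,1)$ into at least $N^2/\beta$ equal intervals. Put $m=\mu+w^{1/2}G$, where $G$ takes independent standard normal values on these intervals, independently of $w$. With probability at least $1-\beta$, the $N$ design points lie in distinct intervals. Given such a design and $w$, the two laws of the responses coincide. ∎

The next lemma is the main construction. A Gaussian field with increments of size $1/k$ at level $k$ conceals a jump of size $K^{-3/2}$ down to level $K$, but it is unbounded below. Cutting it off at zero would create a floor from which the jump could be read. We instead support it by a sequence of smaller random fields.

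**Lemma 4.** *For each $\beta>0$ there are constants $\Gamma,K_0$ and a random function $w\ge0$, with $E\int w\le2$, having the following property. Let $K\ge K_0$ be an integer, $N\le2^K$, $\tau\in(0,1)$ and $a>0$. Let $X_1,\dots,X_N$ be independent uniform variables, independent of $w$. For every measurable $H$ with values in $[0,1]$,*

$$EH\big((X_i,w(X_i)+a1(X_i>\tau))_{i\le N}\big)\le\beta+\Big\{e^{\Gamma a^2K^3}EH\big((X_i,w(X_i))_{i\le N}\big)\Big\}^{1/2}. \tag{10}$$

*Proof.* Choose $0<\gamma\le1/24$ with $38\gamma^2\le\beta/2$. Let $\xi_{g,I}$ be independent standard normal variables, indexed by integers $g\ge0$ and cells $I$. Define

$$V_g(x)=\sum_{k\ge1}\frac{\xi_{g,I_k(x)}}k,\qquad F_g=2^{-g}+\gamma4^{-g}V_g,\qquad w=\sup_{g\ge0}F_g.$$

Each $V_g(x)$ is $N(0,\pi^2/6)$, so $E\sum_g4^{-g}|V_g(x)|<2$. For each $x$, therefore, $F_g(x)\to0$ almost surely, $w(x)\ge0$ almost surely, and $Ew(x)\le2$. Set $w=0$ on the null set where convergence fails.

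Put $k_g=\lfloor K4^{-g}\rfloor$. For $1\le k\le k_g$ and each sibling $I$ of $I_k(\tau)$ lying to its right, add $ak4^g/\gamma$ to $\xi_{g,I}$. This raises $F_g$ by $a$ on $(\tau,1)\setminus I_{k_g}(\tau)$ and leaves it unchanged elsewhere. Call the resulting supremum $\widetilde w$.

The shift involves finitely many Gaussian coordinates, and its squared length is at most

$$2a^2\gamma^{-2}\sum_{g\ge0}16^gk_g^3\le3a^2\gamma^{-2}K^3.$$

With $\Gamma=3/\gamma^2$, its likelihood ratio has second moment at most $e^{\Gamma a^2K^3}$. By the Cauchy–Schwarz inequality, $EH((X_i,\widetilde w(X_i))_{i\le N})$ is bounded by the last term in (10). It remains to show that, with probability at least $1-\beta$,

$$\widetilde w(X_i)=w(X_i)+a1(X_i>\tau)\qquad\text{for all }i\le N. \tag{11}$$

Suppose that no $X_i$ lies in $I_K(\tau)$ and that

$$F_g(X_i)\le F_{g-1}(X_i)\qquad\text{whenever }g\ge1\text{ and }X_i\in I_{k_g}(\tau). \tag{12}$$

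At a point $X_i>\tau$, the unshifted fields are those with $g\ge g_0$, for some $g_0\ge1$. By (12), the supremum is attained at an index below $g_0$, so it rises by exactly $a$. Nothing changes to the left of $\tau$. Thus (11) holds.

The probability that some $X_i$ lies in $I_K(\tau)$ is at most $(2/3)^K$. A violation of (12) requires

$$V_g(X_i)-4V_{g-1}(X_i)>2^g/\gamma.$$

Split this series at $k_g$. One of the two parts must exceed $2^{g-1}/\gamma$.

The part with $k\le k_g$ is constant on $I_{k_g}(\tau)$ and has variance at most $17\pi^2/6<28$. By Chebyshev's inequality, the probability that it exceeds the threshold for some $g$ is at most $\sum_{g\ge1}28\gamma^24^{1-g}\le38\gamma^2$.

Given $X_i$, the part with $k>k_g$ is centered normal with variance at most $34/(k_g+1)$. Since $4^g(k_g+1)\ge\max(K,4^g)$, it exceeds the threshold with probability at most

$$\exp\Big\{-\frac{4^g(k_g+1)}{272\gamma^2}\Big\}\le e^{-K-4^g}.$$

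The sum over $g$ and $i$ is at most $(2/e)^K$. Hence (11) fails with probability at most $\beta/2+(2/3)^K+(2/e)^K$, which is at most $\beta$ for large $K$. ∎

**Lemma 5.** *Let $T_n$ and $a_n$ be as in Theorem 3. Given $\mu\in L_2$, $\eta>0$ and $n_0$, there are an $m$ with $\|m-\mu\|\le\eta$ and a finite set $\mathcal N$ of integers exceeding $n_0$ such that*

$$\Big\{(\tau,\Delta)\in(0,1)\times(1,2):\ \min_{n\in\mathcal N}P_{m,v_{\tau,\Delta}}(|T_n-\Delta|\le a_n)\ge\tfrac23\Big\} \tag{13}$$

*has Lebesgue measure at most $\eta$.*

*Proof.* Put $\beta=\eta/18$ and $b=\eta^2/6$, and take $w,\Gamma,K_0$ from Lemma 4. Define

$$K_l=4^l,\qquad\nu_l=2^{K_l/2},\qquad s_l=\frac b4\Big(\frac{\log l}{\Gamma K_l^3}\Big)^{1/2}.$$

Then $s_l\asymp\rho_{\nu_l}$ and $s_{l+1}/s_l\to1/8$. Choose $l_0$ so that $\sum_{l\ge l_0}e^{-\nu_l/18}\le1/2$ and, for all $l\ge l_0$,

$$\nu_l>n_0,\qquad K_l\ge K_0,\qquad a_{\nu_l}\le s_l\le\tfrac14,\qquad s_{l+1}\le s_l/4.$$

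Choose $l_1$ with $\sum_{l=l_0}^{l_1}1/l\ge2/\beta^2$, and let $\mathcal N=\{\nu_{l_0},\dots,\nu_{l_1}\}$.

Split the first $2^{K_l}=\nu_l^2$ observations into $\nu_l$ samples of size $\nu_l$. Let $U_l$ be a median of the resulting values of $T_{\nu_l}$. For fixed $\tau$, define

$$\mathcal E_\Delta=\{|U_l-\Delta|\le s_l\text{ for }l_0\le l\le l_1\},$$

$$A_{l,\Delta}=\{|U_k-\Delta|\le2s_k\text{ for }l_0\le k<l,\quad|U_l-\Delta|>2s_l\}.$$

For fixed $\Delta$, the events $A_{l,\Delta}$ are disjoint, and $A_{l,\Delta}$ depends only on the first $2^{K_l}$ observations. Since $4s_l\le s_k$ for $k<l$, we have $\mathcal E_\Delta\subset A_{l,\Delta-4s_l}$.

Let $Q_{\tau,\Delta}=EP_{\mu,v_{\tau,\Delta}+bw}$ and $a=4s_l/b$. Then $e^{\Gamma a^2K_l^3}=l$ and

$$v_{\tau,\Delta}+bw=v_{\tau,\Delta-4s_l}+b\{w+a1(\cdot>\tau)\}.$$

Apply (10), taking for $H$ the conditional probability of $A_{l,\Delta-4s_l}$ under $Q_{\tau,\Delta-4s_l}$, given the design points and the values of $w$ at them. This gives

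$$Q_{\tau,\Delta}(\mathcal E_\Delta)\le\beta+\{l\,Q_{\tau,\Delta-4s_l}(A_{l,\Delta-4s_l})\}^{1/2}.$$

Put

$$p=\int_0^1\!\!\int_1^2Q_{\tau,\Delta}(\mathcal E_\Delta)\,d\Delta\,d\tau,\qquad\pi_l=\int_0^1\!\!\int_0^2Q_{\tau,\Delta}(A_{l,\Delta})\,d\Delta\,d\tau.$$

Jensen's inequality gives $(p-\beta)_+^2/l\le\pi_l$, while disjointness gives $\sum_l\pi_l\le2$. By the choice of $l_1$, $p\le2\beta$.

Lemma 3, applied to $bw$ with $N=2^{K_{l_1}}$, now provides a random $m$ with

$$E\|m-\mu\|^2\le2b,\qquad E\int_0^1\!\!\int_1^2P_{m,v_{\tau,\Delta}}(\mathcal E_\Delta)\,d\Delta\,d\tau\le3\beta.$$

On the set (13), Hoeffding's inequality gives

$$P_{m,v_{\tau,\Delta}}(\mathcal E_\Delta)\ge1-\sum_{l\ge l_0}e^{-\nu_l/18}\ge1/2.$$

The expected measure of (13) is therefore at most $6\beta=\eta/3$. By Markov's inequality, each of the two required properties fails with probability at most $1/3$. Some realization of $m$ has both. ∎

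**Proof of Theorem 3.** Start with $m_0=0$. At stage $p$, apply Lemma 5 with $\mu=m_{p-1}$, $n_0=p$ and $\eta=\eta_p$, obtaining $m_p$ and $\mathcal N_p$. Choose $\eta_p\le2^{-p}$ so small that $\sqrt n\,\eta_p\le2^{-p}$ for every $n\in\mathcal N_1\cup\dots\cup\mathcal N_{p-1}$.

The $m_p$ converge in $L_2$ to a function $m$, and $\sqrt n\|m-m_p\|\le2^{-p}$ for $n\in\mathcal N_p$. Since $v_{\tau,\Delta}\ge1$, the Kullback–Leibler divergence between the $n$-sample laws under $m$ and $m_p$ is at most $n\|m-m_p\|^2/2$. By Pinsker's inequality, their total variation distance is at most $2^{-p}$, uniformly in $(\tau,\Delta)$.

By the Borel–Cantelli lemma, almost every $(\tau,\Delta)$ lies in the set (13) at only finitely many stages. At each later stage, some $n\in\mathcal N_p$ satisfies

$$P_{m,v_{\tau,\Delta}}(|T_n-\Delta|>a_n)\ge1/3-2^{-p}.$$

Letting $p\to\infty$ proves the theorem. ∎

**Proof of Theorem 4.** (i) Suppose that $T_n$ is such an estimator. Let $v=v_{1/3,1}$ and, for $0<\delta<1/3$, put

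$$w_\delta(x)=\Big(1-\frac{1/3-x}\delta\Big)_+1(x\le1/3)+\Big(1-\frac{x-2/3}\delta\Big)_+1(x>2/3).$$

Then $\int w_\delta=\delta$ and $v+w_\delta\in\mathcal V(2/3)$.

Given $\mu\in L_2$ and $0<\eta<1$, take $\delta=\eta^2/3$. Consistency gives $P_{\mu,v+w_\delta}(T_n\le1/2)\le1/12$ for all large $n$. For such an $n$, Lemma 3 with $\beta=1/12$ and Markov's inequality yield an $m$ with

$$\|m-\mu\|\le\eta,\qquad P_{m,v}(T_n\le1/2)\le1/2.$$

The iteration in the preceding proof produces $m\in L_2$ with $\limsup_nP_{m,v}(T_n>1/2)\ge1/2$. This contradicts consistency at $\tau=1/3$.

(ii) Take $\mu,\eta,\beta,b$ as in Lemma 5, and let $w$ be a constant drawn uniformly from $(0,b)$. Under $P_{\mu,v+w}$, the data depend on $(c,w)$ only through $c+w\in(1,2+b)$. Integrating first over $c$ with this sum fixed gives

$$\int_0^1\!\!\int_1^2EP_{\mu,v+w}(|T_n-c|\le a_n)\,dc\,d\tau\le\frac{2a_n(1+b)}b.$$

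This is at most $2\beta$ for large $n$. Lemma 3 and Markov's inequality then give the analogue of Lemma 5 for $c$, with $\mathcal N=\{n\}$. The iteration in the proof of Theorem 3 completes the argument. ∎
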